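\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathbb T}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Residual-Minimizing Navier--Stokes Time Stepping:\\ A Sharp Step Restriction for BDF2\\ and a One-Leg Order Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-6ex}

\begin{abstract}
\noindent
The neural basis method and least-squares reduced models advance a flow by minimizing the residual of an implicit time step over a fixed basis.
Yet this projection need not inherit the stability of the integrator.
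Here we analyze it for arbitrary divergence-free bases that satisfy periodic or no-slip conditions, with the $L^2$ residual integrated exactly.
BDF2 with extrapolated convection tracks regular, sufficiently well resolved Navier--Stokes flows, with a constant independent of viscosity and basis, if $\Delta t^2\le c\sqrt{h^2+\nu\Delta t}$, where $h$ is the smallest length scale of the basis.
This restriction is sharp up to its constant.
Beyond it, we construct bases in which the scheme diverges exponentially from a uniformly accelerating three-dimensional stream, although the basis contains the exact solution and the starting errors are exponentially small.
The same happens for every one-leg method of order at least two, and the stability threshold of the one-leg $\theta$-method moves from $1/2$ to $2/3$.
By contrast, minimizing the residual of the third-order Radau IIA method is energy stable and tracks every flow with bounded velocity gradient, for every basis, step and viscosity.
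Graded Radau steps reach any order for smooth periodic flows with logarithmically many stages.

\vspace{1em}
\noindent\textbf{Keywords:} neural basis method, least-squares Petrov--Galerkin projection, Navier--Stokes, BDF2, order barrier, Radau methods
\end{abstract}

\bigskip

A simple way to compute a flow in a prescribed basis is to discretize time first and then choose, at each step, the coefficients that make the residual smallest.
Least-squares finite elements \cite{CareyJiang} and least-squares Petrov--Galerkin (LSPG) reduced models \cite{CBF,CBA} work in this way.
So does the neural basis method (NBM) \cite{WW}, which Y.~Wang, Z.~Wang and M.~Wang \cite{WWW} recently developed for incompressible flow.
They use a fixed divergence-free neural basis, project out the pressure, and minimize the residual of a BDF2 step with extrapolated convecting velocity.
The same step residual trains their neural operator.

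The error estimate and the residual--error certificate of \cite{WWW} each concern one least-squares solve.
They leave open whether a long sequence of such solves follows the flow.
Recent approximation results for fixed neural bases \cite{HeLiuTian,MingYu} show that accurate coefficients exist, but do not show that time marching finds them.
For Galerkin projection, Dahlquist's theory answers the question: A-stable one-leg methods obey an energy inequality \cite{Dahlquist78}, that inequality passes to every subspace, and order two is attainable and maximal \cite{Dahlquist63}.
Least squares tests the equation against a different space, which moves with the flow, and this argument no longer applies.

Two earlier analyses are closest to the question.
Carlberg, Barone and Antil \cite{CBA} bound the LSPG error for multistep and Runge--Kutta schemes in terms of a Lipschitz constant of the right-hand side, for steps that are small relative to its inverse.
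For a flow problem this is a restriction of the kind required by explicit schemes, and the bounds deteriorate under spatial refinement.
Burman \cite{Burman} proves stability of the closely related streamline-upwind finite element method, with backward Euler, Crank--Nicolson and BDF2, for linear transport by a given field.
To our knowledge, neither a sharp step restriction nor an order barrier was known for residual minimization over general bases.

Here we obtain both, together with a remedy.
We consider bases that satisfy the boundary conditions and an exactly integrated residual.
For regular and sufficiently resolved flows, the BDF2 scheme is stable in every basis when the displacement caused by \emph{acceleration} during one step, of order $\Delta t^2$, is small compared with the basis length scale or the diffusion length.
The Courant number may tend to infinity.
When this displacement is large, suitably constructed bases make BDF2, and every other one-leg method of order two or more, exponentially unstable.
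Finally, a Radau step restores unconditional stability at third order while remaining a single linear least-squares solve.

\section*{Results}

We first specify the scheme and the stability property under study.
We then state the step restriction, its sharpness and the order barrier, and the unconditionally stable schemes.

\subsection*{Residual-minimizing formulation for incompressible flow}

Let $\Omega$ be the torus $\TT^d=(\mathbb R/2\pi\mathbb Z)^d$ or a bounded Lipschitz domain with no-slip boundary, $d\in\{2,3\}$. For $\nu\ge0$ we consider
\begin{equation}\label{eq:NS}
\partial_tu+u\cdot\nabla u-\nu\Delta u+\nabla P=F,\qquad \nabla\cdot u=0 .
\end{equation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\tau=\Delta t$, and $t_n=n\tau$ for $0\le n\le N$, with $N\tau\le T$.

\medskip\noindent
\textbf{Representation.}
Let $V$ be any finite-dimensional space of divergence-free fields in $H^2\cap W^{1,\infty}$ that are periodic or vanish on $\partial\Omega$.
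Let $h,\Lambda>0$ be any numbers such that
\begin{equation}\label{eq:inverse}
h\|\Delta v\|\le\|\nabla v\|,\qquad \|\nabla v\|_\infty\le\Lambda\|v\|\qquad(v\in V).
\end{equation}
Integration by parts then gives $h\|\nabla v\|\le\|v\|$.
No mesh or other structure is assumed.

\medskip\noindent
\textbf{Pressure elimination and projection.}
Let $\PP$ be the orthogonal projector onto the complement of a closed space of gradients of $H^1$ functions.
This covers the Leray projector and a finite pressure basis.
For $a,v\in V$ put $\LL(a)v=\PP(a\cdot\nabla v-\nu\Delta v)$. Since $\PP v=v$,
\begin{equation}\label{eq:accretive}
(\LL(a)v,v)=\nu\|\nabla v\|^2 .
\end{equation}
The BDF2 residual of a sequence $w=(w^n)$ is
\begin{equation}\label{eq:bdf}
R^n(w)=\frac{3w^n-4w^{n-1}+w^{n-2}}{2\tau}+\LL(\widehat w^n)w^n-\PP F(t_n),
\qquad \widehat w^n=2w^{n-1}-w^{n-2}.
\end{equation}
Given $u^0,u^1\in V$, the scheme chooses each $u^n\in V$ in turn to minimize $\|R^n(u)\|$.
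The minimizer is unique by \eqref{eq:accretive}.
This is the velocity-only step of \cite{WWW}, with exact integration in place of control-volume quadrature and with the boundary conditions built into the basis.

\medskip\noindent
\textbf{Tracking.}
For a comparison trajectory $w$ in $V$, define
\begin{equation}\label{eq:eta}
\eta=\max_{\text{starting indices }j}\|u^j-w^j\|+\tau\sum_{\text{steps }n}\|R^n(w)\| .
\end{equation}
We say that the scheme \emph{tracks} $w$ with constant $C$ if $\max_n\|u^n-w^n\|\le C\eta$.
When $w$ is a projection of the true flow, $\eta$ consists of starting, approximation and truncation errors.
Tracking therefore means that time marching delivers the accuracy available in the basis.
We use the same definition for the other schemes below, with their own residuals.

\subsection*{BDF2 is stable under an acceleration restriction}

Write $\delta w^n=w^n-w^{n-1}$ and $\|v\|_{1,\infty}=\max(\|v\|_\infty,\|\nabla v\|_\infty)$.
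Call $w$ \emph{$M$-regular} if, for all indices at which they are defined,
\[
\|w^n\|_{1,\infty}\le M,\qquad \|\delta w^n\|_{1,\infty}\le M\tau,\qquad \|\delta^2w^n\|_\infty\le M\tau^2 .
\]

\begin{theorem}\label{thm:bdf}
There is an absolute constant $c_0>0$, and for $M\ge1$, $T>0$ a constant $C_*=C_*(M,T)$, with the following property.
Let $\tau\le1$ and let $w$ be an $M$-regular trajectory in $V$. If
\begin{equation}\label{eq:cfl}
M\tau^2\le c_0\sqrt{h^2+\nu\tau}
\end{equation}
and $C_*\Lambda\eta\le1$, then the residual-minimizing BDF2 solution satisfies
\[
\max_{0\le n\le N}\|u^n-w^n\|\le C_*\eta .
\]
\end{theorem}

\begin{proof}
See Supplementary Section~\ref{sec:bdf}.
\end{proof}

The constants do not depend on $\nu$, $\tau$ or $V$.
Condition \eqref{eq:cfl} holds, with suitable constants, if $\tau\lesssim h^{1/2}$ or $\tau\lesssim\nu^{1/3}$.
It is thus much weaker than the Courant condition $\tau\lesssim h$.
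The resolution condition $C_*\Lambda\eta\le1$ is used only to control the term that is quadratic in the error.

\subsection*{The restriction is sharp and reflects an order barrier}

\textbf{One-leg methods.}
An implicit $\ell$-step one-leg method has real coefficients and residual
\begin{equation}\label{eq:oneleg}
R^n(w)=\frac1\tau\sum_{j=0}^\ell\rho_jw^{n-j}
+\LL\Big(\sum_{j=1}^\ell\alpha_jw^{n-j}\Big)\sum_{j=0}^\ell\sigma_jw^{n-j}
-\PP F\Big(\sum_{j=0}^\ell\sigma_jt_{n-j}\Big).
\end{equation}
Put $\rho(\zeta)=\sum\rho_j\zeta^j$ and $\sigma(\zeta)=\sum\sigma_j\zeta^j$.
We always assume consistency, $\rho(1)=0$ and $-\rho'(1)=\sigma(1)=\sum\alpha_j=1$, and the sign conditions $\rho_0,\sigma_0>0$, which make each minimizer unique.
Let $\psi=\rho/\sigma$ and $\beta=\sigma_0/\rho_0$.
The method has order at least two if $\psi(e^{-s})=s+O(s^3)$.
The BDF formulas and the implicit midpoint rule are of this form.

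A-stability requires $\psi$ to map the unit disk into the right half-plane.
Under least squares the image must stay inside a parabola. We show that the scheme is unstable as soon as
\begin{equation}\label{eq:parabola}
\Re\psi(\zeta_0)<\frac\beta4\big(\Im\psi(\zeta_0)\big)^2
\quad\text{for some }0<|\zeta_0|<1\text{ with }\sigma(\zeta_0)\ne0 .
\end{equation}

\medskip\noindent
\textbf{Uniformly accelerating stream.}
The test flow is $u_*(t)=(1,t,0)$ on $\TT^3$, with $F=(0,1,0)$ and $T=1$.
On $\TT^2$ we drop the last component.
It solves \eqref{eq:NS} for every $\nu$, and its residual \eqref{eq:oneleg} is exactly zero.

\begin{theorem}\label{thm:unstable}
Suppose that a one-leg method satisfies \eqref{eq:parabola}.
There are $c_1>0$ and $N_0$, depending only on the method, with the following property.
Let $N\ge N_0$, $\tau=1/N$, $h>0$, $\nu\ge0$ and
\[
\sqrt{h^2+\nu\tau}\le c_1\tau^2 .
\]
Then there is a space $V$ of divergence-free trigonometric polynomials on $\TT^d$ that satisfies \eqref{eq:inverse} with this $h$ and $\Lambda=N^4$, contains all divergence-free modes with $|k|\le c_1N$, and has the following instability.
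\begin{enumerate}
\item[(a)] If $d=3$, there are starting values in $V$ for which the residual-minimizing solution obeys
\[
\max_{n<\ell}\|u^n-u_*(t_n)\|_{C^s}\le C_se^{-c_1N}\quad(s=0,1,2,\dots),
\qquad \|u^N-u_*(1)\|\ge e^{c_1N}.
\]
Here $C_s$ depends only on $s$ and the method.
\item[(b)] If $d=2$, there are arbitrarily small nonzero starting errors for which
$\|u^N-u_*(1)\|\ge e^{c_1N}\max_{n<\ell}\|u^n-u_*(t_n)\|$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Order barrier]\label{cor:barrier}
Every one-leg method of order at least two satisfies \eqref{eq:parabola}.
The one-leg $\theta$-method, with $\rho=1-\zeta$, $\sigma=\theta+(1-\theta)\zeta$ and $0<\theta\le1$, satisfies \eqref{eq:parabola} if $\theta<2/3$.
If $\theta\ge2/3$, it tracks every $w$ in $V$ with $\|\nabla w^n\|_\infty\le M$, with constant $e^{MT}$, for all $V$, $\tau$ and $\nu$.
\end{corollary}

\begin{proof}
Both statements are proved in Supplementary Section~\ref{sec:unstable}.
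\end{proof}

For BDF2, the example meets every hypothesis of Theorem~\ref{thm:bdf} except \eqref{eq:cfl}, with $w^n=u_*(t_n)$ and $M=2$.
Hence only the constant in \eqref{eq:cfl} can be improved, in both the inviscid and the viscous regime.

\subsection*{Radau steps are unconditionally stable in every basis}

\textbf{Radau windows.}
Choose a partition $0=a_0<\dots<a_J=1$ and degrees $m_j\ge1$ such that
\begin{equation}\label{eq:window}
m_j(a_j-a_{j-1})\le2a_j\qquad(1\le j\le J).
\end{equation}
Let $Q$ be the composite right Radau quadrature with $m_j$ nodes in $I_j=(a_{j-1},a_j]$, and put $\|g\|_Q^2=Q[\|g\|^2]$.
Let $X$ be the space of continuous maps $[0,1]\to V$ that are polynomials of degree at most $m_j$ on each $I_j$.
Derivatives at $a_j$ are taken from the left.

Fix $p\ge1$. For $n\ge p$, let $\widehat u^n(y)$ be the polynomial extrapolation of $u^{n-1},\dots,u^{n-p}$ to time $t_{n-1}+y\tau$.
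The step is $u^n=v(1)$, where $v$ minimizes
\begin{equation}\label{eq:radau}
\big\|\tau^{-1}v'(y)+\LL(\widehat u^n(y))v(y)-\PP F(t_{n-1}+y\tau)\big\|_Q
\quad\text{over }v\in X,\ v(0)=u^{n-1}.
\end{equation}
A comparison trajectory $w$ consists of starting values $w^0,\dots,w^{p-1}\in V$ and, for each step, an element of $X$ joining $w^{n-1}$ to $w^n$.
Its residual norm $\|R^n(w)\|$ is the quantity in \eqref{eq:radau} formed from $w$.
The choice $J=1$, $m_1=2$, $p=3$ satisfies \eqref{eq:window} with equality. It is the two-stage Radau IIA method.

\begin{theorem}\label{thm:radau}
Assume \eqref{eq:window}. For every $V$, $\tau>0$ and $\nu\ge0$, the scheme \eqref{eq:radau} is uniquely solvable, and $\|u^n\|\le\|u^{n-1}\|$ at each step if $F=0$.
For any $F$ and every comparison trajectory with $\|\nabla w\|_\infty\le M$ at the quadrature nodes,
\[
\max_{0\le n\le N}\|u^n-w^n\|\le e^{2^pMT}\eta .
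\]
\end{theorem}

\begin{proof}
See Supplementary Section~\ref{sec:radau}.
\end{proof}

No inverse inequality or smallness of $\eta$ is required.

\medskip\noindent
\textbf{Convergence to smooth flows.}
Let $\Omega=\TT^d$, let $\PP$ be the Leray projector, and let $V\subset H^3$.
Denote by $\Pi$ the $H^3$-orthogonal projector onto $V$. For a fixed integer $s\ge3$, put
\[
\varepsilon=\sup\{\|v-\Pi v\|_{H^2}:\ \nabla\cdot v=0,\ \|v\|_{H^s}\le1\}.
\]

\begin{corollary}\label{cor:rates}
Let $u$ be a smooth periodic solution of \eqref{eq:NS} on $[0,T]$, let $0<\nu\le1$ and $\tau\le1/2$, and take the starting values $\Pi u(t_j)$.
Then $\max_n\|u^n-u(t_n)\|$ is at most
\begin{enumerate}
\item[(a)] $C(\tau^2+\varepsilon)$ for BDF2, if $C\tau\le1$, $C\Lambda\varepsilon\le1$ and $C\tau^2\le\sqrt{h^2+\nu\tau}$;
\item[(b)] $C(\tau^3+\varepsilon)$ for two-stage Radau IIA;
\item[(c)] $C(\tau^p+\varepsilon)$, for any fixed $p$, for the graded window defined in Methods, which has $O(\log(1/\tau))$ stages.
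\end{enumerate}
The constant $C$ depends only on $T$, $s$, $p$ and bounds for finitely many derivatives of $u$.
\end{corollary}

\begin{proof}
See Supplementary Section~\ref{sec:rates}.
\end{proof}

\section*{Discussion}

Making the residual as small as possible at every step does not by itself produce an accurate trajectory.
For BDF2 the obstruction is the change of the convecting velocity between steps.
The only term in the proof of Theorem~\ref{thm:bdf} that needs \eqref{eq:cfl} vanishes when $w$ is steady, so the restriction does not arise for frozen coefficients.

The barrier is specific to one-leg methods.
Theorem~\ref{thm:radau} escapes it, and so does the trapezoidal rule in its two-leg form.
Indeed, if $(L_nv,v)\ge0$ on $V$ and $u^n$ minimizes $\|(I+\frac12L_n)v-(I-\frac12L_{n-1})u^{n-1}\|$, then
\[
\|(I+\tfrac12L_n)u^n\|\le\|(I-\tfrac12L_{n-1})u^{n-1}\|\le\|(I+\tfrac12L_{n-1})u^{n-1}\|.
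\]
This bound is in a graph norm, whereas the Radau step controls the kinetic energy itself.

The results have three limitations.
First, the unstable bases are constructed for the given step size. They rule out a guarantee valid for all bases, but we do not claim that a typical random neural basis is unstable.
Second, in two dimensions we prove exponential amplification of small errors; unbounded errors are proved only in three dimensions.
Third, boundary penalties, upwinding and sampled residuals, which the computations in \cite{WWW} use, are not covered.

\section*{Methods}

This section records the two stable schemes used in Corollary~\ref{cor:rates} and the standard facts used in the proofs.

\subsection*{Stable least-squares steps}

\textbf{Two-stage Radau IIA.}
The unknowns are $Y_1=v(1/3)$ and $Y_2=v(1)=u^n$.
With $L_i=\tau\LL(\widehat u^n(y_i))$ and $f_i=\tau\PP F(t_{n-1}+y_i\tau)$ at $y_1=1/3$, $y_2=1$, they minimize
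\[
\tfrac34\big\|\tfrac32Y_1+\tfrac12Y_2-2u^{n-1}+L_1Y_1-f_1\big\|^2
+\tfrac14\big\|-\tfrac92Y_1+\tfrac52Y_2+2u^{n-1}+L_2Y_2-f_2\big\|^2 .
\]
This is one linear least-squares problem with $2\dim V$ unknowns.

\medskip\noindent
\textbf{Graded window of order $p$.}
Let $J\ge1$ be minimal with $(1+2/p)^{1-J}\le\tau^{p-1}$.
Set $a_j=(1+2/p)^{j-J}$ for $j\ge1$, $m_1=1$, and $m_j=p$ for $j\ge2$.
Then \eqref{eq:window} holds, because $p(a_j-a_{j-1})=2a_{j-1}$ for $j\ge2$.
Minimizing a residual over a window of substeps is the approach of Parish and Carlberg \cite{ParishCarlberg}; what is added here is the stability condition \eqref{eq:window}.

\subsection*{Standard facts}

The BDF2 energy identity \cite{HairerWanner}, which is checked by expansion, is
\begin{equation}\label{eq:G}
\big(\tfrac32e^n-2e^{n-1}+\tfrac12e^{n-2},e^n\big)=G_n-G_{n-1}+\tfrac14\|\delta^2e^n\|^2,
\quad G_n=\tfrac14\big(\|e^n\|^2+\|2e^n-e^{n-1}\|^2\big).
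\end{equation}
The right Radau rule with $m$ nodes has positive weights, includes the right endpoint but not the left, and is exact to degree $2m-2$ \cite{HairerWanner}.
For an integer $s\ge3$, $d\le3$, and smooth periodic $a,v$ with $\nabla\cdot a=0$, the periodic form of Kato's inequality \cite{Kato} is
\begin{equation}\label{eq:kato}
|(a\cdot\nabla v,v)_{H^s}|\le C_s\|a\|_{H^s}\|v\|_{H^s}^2 .
\end{equation}

\clearpage
\begin{center}
{\LARGE\textbf{Supplementary Information}}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}

\section{Stability of the BDF2 scheme}\label{sec:bdf}

We test the normal equations with the error plus a multiple of its time increment.
This device is taken from the streamline-upwind analysis of Burman \cite{Burman} and the multiplier technique of Nevanlinna and Odeh \cite{NO}.
It leaves one term, caused by the variation of the convecting velocity.
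To reach the sharp restriction we control that term by a second identity, which rests on the following lemma.

\subsection{Approximate commutation of transport operators}

\begin{lemma}\label{lem:comm}
For $a,b,v,w\in V$,
\begin{multline*}
\big|(\PP(a\cdot\nabla v),\PP(b\cdot\nabla w))-(\PP(b\cdot\nabla v),\PP(a\cdot\nabla w))\big|\\
\le\big(h^{-1}\|a\cdot\nabla b-b\cdot\nabla a\|_\infty+2\|\nabla a\|_\infty\|\nabla b\|_\infty\big)\|v\|\|w\| .
\end{multline*}
\end{lemma}

\begin{proof}
Without the projectors, integration by parts shows that the difference equals
$((a\cdot\nabla b-b\cdot\nabla a)\cdot\nabla v,w)$.
The field $a\cdot\nabla v-v\cdot\nabla a$ lies in $H^1$, is divergence free, and is periodic or vanishes on $\partial\Omega$.
It is therefore orthogonal to gradients, and
\[
\|(I-\PP)(a\cdot\nabla v)\|=\|(I-\PP)(v\cdot\nabla a)\|\le\|\nabla a\|_\infty\|v\|.
\]
Apply this to the four factors, using $(\PP f,\PP g)=(f,g)-((I-\PP)f,(I-\PP)g)$.
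\end{proof}

\subsection{Proof of Theorem~\ref{thm:bdf}}

Throughout, $c_0\le1/5$. The letters $c,C$ denote positive absolute constants independent of $c_0$, and $C_M$ depends only on $M$ and $c_0$.

\medskip\noindent
\textbf{Error equation.}
Put $e^n=u^n-w^n$ and $E_n=\eta+\max_{j\le n}\|e^j\|$. For $n\ge2$ put
\[
q^n=\delta^2e^n,\qquad d^n=\delta e^n+\tfrac12q^n,\qquad r^n=\tau R^n(u),\qquad L_n=\tau\LL(\widehat u^n).
\]
Subtracting the residuals of $u$ and $w$ gives
\[
r^n=d^n+L_ne^n+\tau\PP(\widehat e^n\cdot\nabla w^n)+\tau R^n(w)=(\tfrac32+L_n)e^n-b^n,
\]
where $b^n$ does not depend on $e^n$ and $\|b^n\|\le C_ME_{n-1}$.
The normal equations are
\begin{equation}\label{eq:normal}
(r^n,v+\tfrac23L_nv)=0\qquad(v\in V).
\end{equation}
Thus $(\frac32+L_n)e^n$ is an orthogonal projection of $b^n$.
It follows that $\|r^n\|\le\|b^n\|$ and $\frac32\|e^n\|^2+\nu\tau\|\nabla e^n\|^2\le\|b^n\|\|e^n\|$. Hence
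\begin{equation}\label{eq:onestep}
E_n+\|r^n\|+\sqrt{\nu\tau}\,\|\nabla e^n\|\le C_ME_{n-1}.
\end{equation}
In particular $E_2\le C_M\eta$.

Fix $m\ge3$ and assume inductively that $\Lambda\|e^j\|\le1$ for $j<m$. Define
\[
T_nv=\tau\PP(\widehat w^n\cdot\nabla v),\qquad Av=-\nu\tau\PP\Delta v,\qquad
H=\eta E_m+\tau\sum_{n\le m}E_n^2 .
\]
For $2\le n\le m$ and $v\in V$,
\begin{equation}\label{eq:nonlinear}
\|(L_n-T_n-A)v\|\le\tau\|\widehat e^n\|\|\nabla v\|_\infty\le3\tau\|v\| .
\end{equation}
Therefore
\begin{equation}\label{eq:g}
r^n=d^n+(T_n+A)e^n+g^n,\qquad \|g^n\|\le C_M\tau E_n+\tau\|R^n(w)\| .
\end{equation}
In particular $\|g^n\|\le C_ME_n$ and $\sum_{n=2}^m\|g^n\|E_n\le C_MH$.

For $3\le n\le m$ set $Z_n=T_n-T_{n-1}$ and $z^n=Z_ne^{n-1}$.
Extend $q$ and $r$ by zero outside $2\le n\le m$, and $z$ by zero outside $3\le n\le m$.
For sequences on $\mathbb Z$ write $\langle f,g\rangle=\sum_n(f^n,g^n)$, $\tn f^2=\langle f,f\rangle$ and $(f_\pm)^n=f^{n\pm1}$.

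\medskip\noindent
\textbf{First identity.}
For $3\le n\le m$ take $v=\frac53e^n-\frac23e^{n-1}$. Direct expansion gives
\[
v-\tfrac{10}9d^n+\tfrac49d^{n-1}=\tfrac{20}9e^{n-1}-\tfrac{13}9e^{n-2}+\tfrac29e^{n-3}=e^n-q^n+\tfrac29q^{n-1}.
\]
Together with \eqref{eq:g} at $n$ and $n-1$, this yields
\[
v+\tfrac23(T_n+A)v=e^n-q^n+\tfrac29q^{n-1}+\tfrac{10}9(r^n-g^n)-\tfrac49(r^{n-1}-g^{n-1})-\tfrac49z^n .
\]
Insert this in \eqref{eq:normal}, use \eqref{eq:nonlinear}, and evaluate $(r^n,e^n)$ by \eqref{eq:g} and \eqref{eq:G}.
Sum over $3\le n\le m$. The terms with index $2$ that complete the sums are bounded by $C_M\eta^2$, by \eqref{eq:onestep}.
With $D=\nu\tau\sum_{n=2}^m\|\nabla e^n\|^2$ we obtain
\begin{equation}\label{eq:first}
G_m+D+\Phi(r,q)-\tfrac49\langle r,z\rangle\le C_MH,
\end{equation}
where $\Phi(r,q)=\frac14\tn q^2+\frac{10}9\tn r^2-\frac49\langle r,r_-\rangle-\langle r,q-\frac29q_-\rangle$.
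For all finitely supported sequences this form can also be written as
\begin{align}
\Phi(r,q)&=\tn{\tfrac12q-r+\tfrac29r_+}^2+\tfrac5{81}\tn r^2\label{eq:square}\\
&=\tfrac14\tn q^2+\tfrac23\tn r^2-\tfrac79\langle r,q\rangle+\tfrac29\tn{\delta r}^2-\tfrac29\langle r,\delta q\rangle .\label{eq:lowfreq}
\end{align}
By \eqref{eq:square}, $\Phi(r,q)\ge c(\tn r^2+\tn q^2)$. We claim that, for small $c_0$,
\begin{equation}\label{eq:goal}
\|e^m\|^2\le\tfrac14E_m^2+C_MH .
\end{equation}

\medskip\noindent
\textbf{The case $\nu\tau\ge h^2$.}
We have $\|z^n\|\le3M\tau^2\|\nabla e^{n-1}\|$, so \eqref{eq:cfl} gives $\tn z^2\le18c_0^2D$.
For small $c_0$ the term $\frac49\langle r,z\rangle$ is absorbed by $D+\Phi(r,q)$, and \eqref{eq:goal} follows.

\medskip\noindent
\textbf{The case $\nu\tau<h^2$: the sequence $z$ varies slowly.}
Now $\gamma:=3M\tau^2/h\le5c_0\le1$. By $M$-regularity,
\[
\|Z_nv\|\le\gamma\|v\|,\qquad \|(Z_n-Z_{n-1})v\|\le\gamma\tau\|v\|\qquad(v\in V).
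\]
Put $Y^2=\tn r^2+\tn q^2+\tn z^2+D+E_m^2$.
Let $f^n=Z_n\delta e^n$ for $3\le n\le m$, extended by zero.
Then $\|z^n\|\le\gamma E_n$, $\|f^n\|\le2\gamma E_n$, and
\begin{align*}
z^{n+1}-z^n&=f^n+(Z_{n+1}-Z_n)e^n &&(3\le n<m),\\
f^n-f^{n-1}&=Z_nq^n+(Z_n-Z_{n-1})\delta e^{n-1}&&(4\le n\le m).
\end{align*}
Take the inner product of the first relation with $f^n$, sum by parts, and insert the second.
The end terms are at most $C\gamma^2E_m^2$, so $\tn f^2\le\gamma\tn q\,\tn z+C\gamma^2E_m^2+CH$.
Using the first relation again,
\begin{equation}\label{eq:slow}
\tn f+\tn{\delta z}\le C\sqrt{c_0}\,Y+C\sqrt H .
\end{equation}
We write $a\approx b$ if $|a-b|\le C\sqrt{c_0}\,Y^2+C_MH$.

\medskip\noindent
\textbf{Second identity.}
Let $x^n=d^n+T_ne^n=r^n-g^n-Ae^n$ for $2\le n\le m$, extended by zero.
By \eqref{eq:inverse} and $\nu\tau<h^2$, we have $\|Ae^n\|^2\le\nu\tau\|\nabla e^n\|^2$.
Hence $\tn x\le2Y+C_M\sqrt H$.
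For $3\le n\le m$,
\begin{equation}\label{eq:dx}
\delta x^n=q^n+\tfrac12\delta q^n+z^n+f^n+T_{n-1}\delta e^n .
\end{equation}
Apply Lemma~\ref{lem:comm} with $a=\tau\widehat w^{n-1}$ and $b=\tau\,\delta\widehat w^n$.
Its constant is at most $18M^2\tau^3(h^{-1}+1)\le C_M\tau$. Thus
\[
\big|(T_{n-1}\delta e^n,z^n)-(f^n,T_{n-1}e^{n-1})\big|\le C_M\tau E_n^2 .
\]
Next, $d^{n-1}=\delta e^n-q^n+\frac12q^{n-1}$, and $(f^n,\delta e^n)=0$ because $Z_n$ is skew on $V$. Therefore
\[
(f^n,T_{n-1}e^{n-1})=(f^n,x^{n-1}+q^n-\tfrac12q^{n-1}).
\]
Take the inner product of \eqref{eq:dx} with $z^n$ and sum. Up to an error $C_MH$,
\[
\tn z^2+\langle q,z\rangle=\langle\delta x-\tfrac12\delta q,z\rangle-\langle f,\,z+x_-+q-\tfrac12q_-\rangle .
\]
Summation by parts gives $|\langle\delta x,z\rangle|\le\tn x\,\tn{\delta z}$, and likewise for $q$.
By \eqref{eq:slow} and Young's inequality,
\begin{equation}\label{eq:second}
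\tn z^2+\langle q,z\rangle\approx0 .
\end{equation}

\medskip\noindent
\textbf{Combining the identities.}
Expand $\Phi(r-z/3,q)$ by \eqref{eq:lowfreq}. The last two terms there change by at most $CY\tn{\delta z}$. Hence
\[
\Phi(r-\tfrac13z,q)\approx\Phi(r,q)-\tfrac49\langle r,z\rangle+\tfrac2{27}\tn z^2+\tfrac7{27}\langle z,q\rangle .
\]
With \eqref{eq:second} and \eqref{eq:square}, this gives
\[
\Phi(r,q)-\tfrac49\langle r,z\rangle\approx\Phi(r-\tfrac13z,q)+\tfrac5{27}\tn z^2\ge c\big(\tn r^2+\tn q^2+\tn z^2\big).
\]
So \eqref{eq:first} implies $\frac14\|e^m\|^2+c(Y^2-E_m^2)\le C\sqrt{c_0}\,Y^2+C_MH$.
A sufficiently small absolute $c_0$ gives \eqref{eq:goal}.

\medskip\noindent
\textbf{Conclusion.}
The estimate \eqref{eq:goal} also holds at all earlier indices, and its right side is nondecreasing in $m$.
Thus $E_m^2\le2\eta^2+\frac12E_m^2+C_MH$. By Young's inequality and \eqref{eq:onestep},
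\[
E_m^2\le C_M\Big(\eta^2+\tau\sum_{n<m}E_n^2\Big).
\]
The discrete Gronwall lemma gives $E_m\le C_*\eta$, with $C_*$ depending only on $M$ and $T$.
Enlarge $C_*$ so that this also holds for $m\le2$.
The hypothesis $C_*\Lambda\eta\le1$ then starts and continues the induction. \qed

\section{Construction of unstable bases}\label{sec:unstable}

We first construct a growing trajectory and then take its span as the basis.
The requirement is that a matrix of inner products, indexed by step and basis element, vanishes.
Under \eqref{eq:parabola}, one growing Fourier mode makes the diagonal of this matrix negative.
Weak high-frequency modes, each nearly at rest at exactly one step, cancel the off-diagonal entries.
A second family of weak modes raises the diagonal to zero.

\subsection{Solving the normal equations in Fourier space}

Let $\tau=1/N$ and $\bar\alpha=\sum j\alpha_j$.
The extrapolation of $u_*$ at step $n$ is $(1,\tau(n-\bar\alpha),0)$.
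On a divergence-free mode with wave vector $k\in\mathbb Z^2$, the corresponding operator $\tau\LL$ is multiplication by
\[
\lambda_n(k)=\mu(k)+iX_n(k),\qquad \mu(k)=\nu\tau|k|^2,\qquad X_n(k)=\tau k_1+\tau^2k_2(n-\bar\alpha).
\]
For complex amplitudes $v_0(k),\dots,v_N(k)$ and $n\ge\ell$, put
$r_n(k)=\sum_j(\rho_j+\lambda_n(k)\sigma_j)v_{n-j}(k)$.

\begin{lemma}\label{lem:modes}
Assume \eqref{eq:parabola}. There are constants $c,C>0$, $\varrho>1$ and integers $\Gamma,N_0\ge1$, depending only on the method, such that the following holds for $N\ge N_0$ and $\nu\tau\le(4\Gamma N^2)^{-2}$.
There is a set $\mathcal K\subset\mathbb Z^2$ of at most $2N+2$ vectors, no two opposite, with $cN<|k|\le4\Gamma N^2$, and there are amplitudes such that
\begin{equation}\label{eq:gram}
\sum_{k\in\mathcal K}\Re\Big[\overline{r_n(k)}\,(1+\beta\lambda_n(k))\,v_m(k)\Big]=0
\qquad(\ell\le n\le N,\ 0\le m\le N),
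\end{equation}
$|v_n(k)|\le C$ for $n<\ell$, and $\max_k|v_N(k)|\ge\varrho^N$.
\end{lemma}

\begin{proof}
We use a carrier mode $k_*=(\lfloor\xi N\rfloor,0)$, with $\xi\ne0$ chosen below.
Its symbol $\lambda_*$ does not depend on $n$, and $\lambda_*\to i\xi$ as $N\to\infty$, uniformly in the admissible $\nu$ and in $\Gamma\ge1$.

Suppose first that $\sigma$ has a zero in the open unit disk. This zero is not the origin.
Fix a closed disk around it inside $\{0<|\zeta|<1\}$, with no zero of $\sigma$ on its boundary.
For large $|\xi|$, Rouch\'e's theorem gives a root $\zeta$ of $\rho+\lambda_*\sigma$ in that disk.
Then $\mathcal K=\{k_*\}$ and $v_n=\zeta^{-n}$ give $r_n=0$, and the lemma follows.

From now on $\sigma$ has no zero in the open unit disk. Set $\varrho=1/|\zeta_0|$.

\medskip\noindent
\textbf{Rescaling.}
Let $\mathsf R$ and $\mathsf S$ be the lower triangular Toeplitz matrices, indexed by $0,\dots,N$, with entries $\rho_{n-m}\varrho^{m-n}$ and $\sigma_{n-m}\varrho^{m-n}$.
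Put $\mathsf D=\mathsf R\mathsf S^{-1}$.
The functions $1/\sigma(\zeta/\varrho)$ and $\psi(\zeta/\varrho)$ are holomorphic for $|\zeta|<\varrho$.
Hence the absolute row sums of $\mathsf S^{-1}$ and $\mathsf D$ are bounded independently of $N$.

Parametrize the amplitudes of each mode by a vector $\omega$, through $v_n=\varrho^n(\mathsf S^{-1}\omega)_n$.
Then $r_n=\varrho^n((\mathsf D\omega)_n+\lambda_n\omega_n)$.
Since $\mathsf S$ is real and invertible, \eqref{eq:gram} holds exactly when the matrices
\begin{equation}\label{eq:contribution}
\Re\Big[\overline{\big((\mathsf D\omega)_n+\lambda_n\omega_n\big)}\,(1+\beta\lambda_n)\,\omega_m\Big]
\qquad(\ell\le n\le N,\ 0\le m\le N)
\end{equation}
sum to zero over the modes. For a real vector $\omega$, the entry \eqref{eq:contribution} equals
\begin{equation}\label{eq:real}
\beta X_n^2\omega_n\omega_m+(1+\beta\mu)\big((\mathsf D+\mu)\omega\big)_n\,\omega_m .
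\end{equation}

\medskip\noindent
\textbf{The carrier.}
Take $v_n(k_*)=\zeta_0^{-n}$, and let $B^*$ be its matrix \eqref{eq:contribution}.
The entries of $B^*$ are bounded uniformly in $N$. Its diagonal entries are all equal to
\[
|\sigma(\zeta_0)|^2\Re\big[\overline{(\psi(\zeta_0)+\lambda_*)}(1+\beta\lambda_*)\big]
\ \longrightarrow\ |\sigma(\zeta_0)|^2\big(\Re\psi(\zeta_0)+\beta\xi\Im\psi(\zeta_0)+\beta\xi^2\big).
\]
The minimum of the last bracket over $\xi$ is $\Re\psi(\zeta_0)-\frac\beta4(\Im\psi(\zeta_0))^2$, which is negative by \eqref{eq:parabola}.
Choose $\xi\ne0$ at which the bracket is negative.
Then there are $K,\kappa>0$, independent of $\Gamma$, such that for large $N$
\[
|B^*_{nm}|\le K,\qquad B^*_{nn}\le-2\kappa .
\]
Let $\mathcal B$ be the compact convex set of real matrices $B$ with $|B_{nm}+B^*_{nm}|\le\kappa$ for all $n,m$.
For $B\in\mathcal B$ we have $B_{nn}>0$ and $|B_{nm}|\le K+\kappa$.
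We now build modes whose matrices sum to approximately $B$.
In the estimates below, constants do not depend on $N$, $\Gamma$ or $B$.

\medskip\noindent
\textbf{Off-diagonal entries.}
For $0\le j\le N$ let
\[
k^j=\big(-\lfloor\Gamma N(j-\bar\alpha)\rfloor,\ \Gamma N^2\big).
\]
Then $0\le X_n(k^j)-\Gamma(n-j)<1/N$.
For large $N$ we have $|k^j|\le2\Gamma N^2$, so $\mu\le1$ at both $k^j$ and $2k^j$.
Give $k^j$ the real vector $\omega^j$ with
\[
\omega^j_j=\Gamma^{-1/2},\qquad
\omega^j_n=\frac{\Gamma^{1/2}B_{nj}}{\beta X_n(k^j)^2}\quad(n\ge\ell,\ n\ne j),
\]
and all other entries zero.
For $n\ne j$ we have $|\omega^j_n|\le C\Gamma^{-3/2}(n-j)^{-2}$. Consequently
\begin{equation}\label{eq:sums}
\max_{n,j}|\omega^j_n|\le C\Gamma^{-1/2},\qquad
\sum_{j\ne m}|\omega^j_m|\le C\Gamma^{-3/2},\qquad
\sum_j|\omega^j_m|\le C\Gamma^{-1/2}.
\end{equation}
Sum \eqref{eq:real} over $j$.
By \eqref{eq:sums} and the row-sum bound for $\mathsf D$, the second terms contribute $O(\Gamma^{-1})$.
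The first term with $j=n$ is $O(\Gamma^{-1})$, since $|X_n(k^n)|\le1$.
The remaining first terms give
\[
\sum_{j\ne n}\Gamma^{1/2}B_{nj}\,\omega^j_m=
\begin{cases}B_{nm}+O(\Gamma^{-1}),&m\ne n,\\ O(\Gamma^{-1}),&m=n.\end{cases}
\]

\medskip\noindent
\textbf{Diagonal entries.}
For $\ell\le j\le N$ use the wave vector $2k^{j-1}$, for which $X_j(2k^{j-1})\ge2\Gamma$.
Give it the real vector whose only nonzero entry is
$\omega_j=(B_{jj}/\beta)^{1/2}/X_j(2k^{j-1})$.
By \eqref{eq:real}, these modes contribute $B_{nn}$ on the diagonal and zero elsewhere, up to $O(\Gamma^{-2})$ in each entry.

\medskip\noindent
\textbf{Exact cancellation.}
The sum over all modes is $B^*+B+\mathcal E(B)$, where $\mathcal E$ is continuous on $\mathcal B$ and $|\mathcal E(B)_{nm}|\le C/\Gamma$.
Fix an integer $\Gamma\ge C/\kappa$.
Then $B\mapsto-B^*-\mathcal E(B)$ maps $\mathcal B$ into itself.
By Brouwer's theorem it has a fixed point, and there \eqref{eq:gram} holds.

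The wave vectors $k_*$, $k^j$ and $2k^{j-1}$ are distinct, no two are opposite, and their lengths lie in the stated range for large $N$.
All vectors $\omega$ have bounded entries, so $|v_n(k)|\le C\varrho^n$.
Finally, $|v_N(k_*)|=\varrho^N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unstable}}

Choose $c_1\le\min\{c,\ 1/(4\Gamma),\ \frac14\log\varrho\}$, with the constants of Lemma~\ref{lem:modes}.
The hypothesis on $h$ and $\nu$ then implies that of the lemma, as well as $h\le(4\Gamma N^2)^{-1}$. Define
\[
\phi^n(x)=\sum_{k\in\mathcal K}\Re\big(v_n(k)e^{i(k_1x_1+k_2x_2)}\big)\,p_k,\qquad
p_k=\begin{cases}(0,0,1),&d=3,\\ k^\perp/|k|,&d=2.\end{cases}
\]
Let $V$ be the span of $\phi^0,\dots,\phi^N$ and all real divergence-free modes with $|k|\le c_1N$.
It contains $u_*(t)$.
Its elements involve $O(N^3)$ wave vectors, all of length at most $4\Gamma N^2$.
So \eqref{eq:inverse} holds with the given $h$ and with $\Lambda=N^4$ for large $N$. Moreover
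\begin{equation}\label{eq:sizes}
\|\phi^n\|_{C^s}\le C_sN^{2s+1}\quad(n<\ell),\qquad \|\phi^N\|\ge\varrho^N .
\end{equation}

Let $L_n^*=\tau\LL(\sum_j\alpha_ju_*(t_{n-j}))$ and
$r^n=\sum_j(\rho_j+\sigma_jL_n^*)\phi^{n-j}$. Then
\begin{equation}\label{eq:linear}
(r^n,(\rho_0+\sigma_0L_n^*)v)=0\qquad(v\in V,\ \ell\le n\le N).
\end{equation}
For $v=\phi^m$ this is \eqref{eq:gram}, by Parseval's identity.
For the low modes it holds because the Fourier supports are disjoint.

\medskip\noindent
\textbf{Three dimensions.}
For any $\epsilon>0$ put $u^n=u_*(t_n)+\epsilon\phi^n$.
The fields $\phi^n$ point in the $x_3$ direction, and no $u^m$ depends on $x_3$.
Hence $\phi^n\cdot\nabla u^m=0$ and $\tau R^n(u)=\epsilon r^n$.
The normal equations of the nonlinear scheme differ from \eqref{eq:linear} by multiples of
$(r^n,\phi^{n-j}_3\,\partial_3v)$, and these vanish on integrating in $x_3$.
So $u^n$ is the unique minimizer at every step.
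With $\epsilon=\varrho^{-N/2}$, part (a) follows from \eqref{eq:sizes}.

\medskip\noindent
\textbf{Two dimensions.}
Each minimizer depends smoothly on the previous values, since the normal matrix is invertible.
Start from $u_*(t_n)+\epsilon\phi^n$, $n<\ell$, and differentiate the normal equations at $\epsilon=0$.
The variation of the test operator multiplies the residual of $u_*$, which is zero.
The variation of the convecting velocity in the residual multiplies $\nabla u_*=0$.
The derivative therefore satisfies the uniquely solvable recursion \eqref{eq:linear}, and
$u^N=u_*(1)+\epsilon\phi^N+o(\epsilon)$.
For large $N$, part (b) follows from \eqref{eq:sizes} by taking $\epsilon$ small. \qed

\subsection{Proof of Corollary~\ref{cor:barrier}}

If the order is at least two, then $\psi(e^{-i\vartheta})=i\vartheta+O(\vartheta^3)$.
The strict inequality in \eqref{eq:parabola} thus holds at $e^{-i\vartheta}$ for small $\vartheta\ne0$, and by continuity at nearby interior points.

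For the $\theta$-method, $\beta=\theta$, and $\Re\psi=(\theta-\frac12)|\psi|^2$ on the unit circle near $1$.
Also $|\psi|/|\Im\psi|\to1$ as $\zeta\to1$ along the circle.
So \eqref{eq:parabola} holds when $\theta-\frac12<\theta/4$, that is, when $\theta<2/3$.

Now let $\theta\ge2/3$, $e^n=u^n-w^n$, $L=\tau\LL(u^{n-1})$ and $v=\theta e^n+(1-\theta)e^{n-1}$.
The error $e^n$ minimizes $\|\delta e^n+Lv+g\|$, where $\|g\|\le M\tau\|e^{n-1}\|+\tau\|R^n(w)\|$.
For fixed $L$ the minimizer is linear in $(e^{n-1},g)$.
If $e^{n-1}=0$, then $\|e^n\|\le\|(I+\theta L)e^n\|\le\|g\|$.
If $g=0$, the normal equation $(\delta e^n+Lv,v+\theta Lv)=0$ gives
\[
\tfrac12\|e^n\|^2-\tfrac12\|e^{n-1}\|^2+(\theta-\tfrac12)\|\delta e^n\|^2=(\delta e^n,v)
\le-\theta(\delta e^n,Lv)-\theta\|Lv\|^2\le\tfrac\theta4\|\delta e^n\|^2,
\]
so $\|e^n\|\le\|e^{n-1}\|$.
In general, then, $\|e^n\|\le(1+M\tau)\|e^{n-1}\|+\tau\|R^n(w)\|$, and iteration proves the claim. \qed

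\section{Stability of Radau windows}\label{sec:radau}

Identity \eqref{eq:dissipation} below is the algebraic stability of Radau IIA, and \eqref{eq:slab} is a form of its known coercivity \cite{HairerWanner}.
The additional ingredient is to test the normal equations with the interpolant of $y\,v(y)$.

\subsection{One least-squares step}

\begin{lemma}\label{lem:radau}
Assume \eqref{eq:window}. At each node $y$ of $Q$, let $g(y)\in L^2$ and let $L(y):V\to L^2$ be linear with $(L(y)v,v)\ge0$.
For $v_0\in V$, the quantity $\|v'+Lv+g\|_Q$ has a unique minimizer over $v\in X$ with $v(0)=v_0$, and
\[
\|v(1)\|\le\|v_0\|+\|g\|_Q .
\]
\end{lemma}

\begin{proof}
\textbf{Two quadrature identities.}
Let $Q_j$ be the rule on $I_j$.
Let $\pi_j$ be the polynomial of degree $m_j$ that vanishes at its nodes and has $\pi_j(a_{j-1})=1$.
For $v\in X$, define $\kappa_j\in V$ by requiring $v-\kappa_j\pi_j$ to have degree less than $m_j$ on $I_j$.

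The polynomials $(v',v)$ and $\|\kappa_j\|^2\pi_j'\pi_j$ have the same coefficient of degree $2m_j-1$, and hence the same quadrature error.
Since $Q_j[\pi_j'\pi_j]=0$ and $\int_{I_j}\pi_j'\pi_j=-\frac12$,
\begin{equation}\label{eq:dissipation}
Q_j[(v',v)]=\tfrac12\|v(a_j)\|^2-\tfrac12\|v(a_{j-1})\|^2+\tfrac12\|\kappa_j\|^2 .
\end{equation}
The polynomial $\chi=(y-a_{j-1})\pi_j'-m_j\pi_j$ has degree less than $m_j$.
By exactness, $\int_{I_j}\chi'\pi_j=Q_j[\chi'\pi_j]=0$. Integration by parts gives
\begin{equation}\label{eq:pi}
Q_j[(y-a_{j-1})(\pi_j')^2]=Q_j[\chi\pi_j']=\int_{I_j}\chi\pi_j'=-\chi(a_{j-1})=m_j .
\end{equation}

\medskip\noindent
\textbf{The case $v_0=0$.}
Let $\widetilde L$ be $L$ followed by the orthogonal projection onto $V$.
Consider on $I_j$ a polynomial $v=(y-a_{j-1})\varphi$, with $\varphi$ of degree less than $m_j$.
Exactness and integration by parts give
\[
Q_j[(v'+\widetilde Lv,\varphi)]\ge\int_{I_j}(v',\varphi)=\tfrac12Q_j[\|\varphi\|^2]+\frac{\|v(a_j)\|^2}{2|I_j|}.
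\]
So the map from such $v$ to the nodal values of $v'+\widetilde Lv$ is injective, hence bijective onto $V^{m_j}$, and
\begin{equation}\label{eq:slab}
\|v(a_j)\|^2\le|I_j|\,Q_j[\|v'+\widetilde Lv\|^2].
\end{equation}
Injectivity on successive intervals proves that the minimizer is unique; it exists because $X$ is finite-dimensional.

On $I_j$, any $v\in X$ is the sum of a polynomial of the above form and a polynomial for which $v'+\widetilde Lv$ vanishes at the nodes.
By \eqref{eq:dissipation}, the norm of the second part does not increase from $a_{j-1}$ to $a_j$.
For $v(0)=0$, \eqref{eq:slab} and the Cauchy--Schwarz inequality therefore give
\[
\|v(1)\|\le\sum_j\big(|I_j|\,Q_j[\|v'+Lv\|^2]\big)^{1/2}\le\|v'+Lv\|_Q .
\]
At the minimizer, $v'+Lv$ is an orthogonal projection of $-g$. Hence $\|v(1)\|\le\|g\|_Q$.

\medskip\noindent
\textbf{The case $g=0$.}
Let $v$ be the minimizer and $r=v'+Lv$ at the nodes. Define
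\[
W(y)=y\,v(y)-(y-a_{j-1})\pi_j(y)\kappa_j\qquad(y\in\overline{I_j}).
\]
The terms of degree $m_j+1$ cancel, and the correction vanishes at both ends of $I_j$.
So $W\in X$ and $W(0)=0$, which makes $W$ an admissible variation. At the nodes in $I_j$,
\[
W'+LW=v+y\,r-(y-a_{j-1})\pi_j'\kappa_j .
\]
The normal equation $Q[(r,W'+LW)]=0$ and Young's inequality give
\[
Q[(r,v)]=\sum_jQ_j\big[-y\|r\|^2+(y-a_{j-1})\pi_j'\,(r,\kappa_j)\big]
\le\sum_jQ_j\Big[\frac{(y-a_{j-1})^2(\pi_j')^2}{4y}\Big]\|\kappa_j\|^2 .
\]
On $I_j$ we have $(y-a_{j-1})/y\le|I_j|/a_j$.
By \eqref{eq:pi} and \eqref{eq:window}, the right side is at most $\frac12\sum_j\|\kappa_j\|^2$.
On the other hand, \eqref{eq:dissipation} gives
\[
Q[(r,v)]\ge\tfrac12\|v(1)\|^2-\tfrac12\|v_0\|^2+\tfrac12\sum_j\|\kappa_j\|^2 .
\]
Thus $\|v(1)\|\le\|v_0\|$.
The minimizer is linear in $(v_0,g)$, so the two cases prove the lemma.
\end{proof}

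\subsection{Proof of Theorem~\ref{thm:radau}}

Apply Lemma~\ref{lem:radau} with $L(y)=\tau\LL(\widehat u^n(y))$, which is allowed by \eqref{eq:accretive}.
This gives unique solvability and, for $F=0$, the energy inequality.

On step $n$, the error $e=v-w$ minimizes $\|e'+Le+g\|_Q$ subject to $e(0)=e^{n-1}$, where
\[
g=\tau\PP(\widehat e^n\cdot\nabla w)+\tau R^n(w).
\]
The absolute values of the extrapolation weights increase with $y\in[0,1]$ and sum to $2^p-1$ at $y=1$.
The lemma therefore gives
\[
\|e^n\|\le(1+2^pM\tau)\max_{j<n}\|e^j\|+\tau\|R^n(w)\|.
\]
Iteration completes the proof. \qed

\section{Convergence rates}\label{sec:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In each case we construct a divergence-free trajectory $U$ with exact starting values and take $w=\Pi U$.
The projector $\Pi$ is a contraction of $H^3$, and $H^3\subset W^{1,\infty}$.
If $U$ and its discrete time derivative are bounded in $H^s$, then $w$ is bounded in $W^{1,\infty}$, and the definition of $\varepsilon$ gives
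\begin{equation}\label{eq:transfer}
\|w^n-U^n\|\le C\varepsilon,\qquad \|R^n(w)\|\le\|R^n(U)\|+C\varepsilon .
\end{equation}

(a) We compare with the time-discrete solution, as in the error splitting of Li and Sun \cite{LiSun}.
Let $U^0=u(0)$, $U^1=u(\tau)$, and let $U^n$ solve $R^n(U)=0$ among all divergence-free fields.
Each step is a coercive Oseen problem with smooth data, so $U^n$ exists and is smooth.
The error $e^n=U^n-u(t_n)$ satisfies
\[
\tfrac32e^n-2e^{n-1}+\tfrac12e^{n-2}+\tau\PP\big(\widehat U^n\cdot\nabla e^n+\widehat e^n\cdot\nabla u(t_n)\big)-\nu\tau\Delta e^n=O(\tau^3)\quad\text{in }H^s .
\]
Take the $H^s$ inner product with $e^n$, and use \eqref{eq:G} in $H^s$ and \eqref{eq:kato}.
As long as $\|e^j\|_{H^s}\le1$ for $j<n$,
\[
G_n-G_{n-1}\le C\tau\big(\|e^n\|_{H^s}^2+\|e^{n-1}\|_{H^s}^2+\|e^{n-2}\|_{H^s}^2+\tau^4\big).
\]
For small $\tau$, Gronwall's lemma and induction give $\|e^n\|_{H^s}\le C\tau^2$, uniformly in $\nu$.
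Thus $U^n$, $\delta U^n/\tau$ and $\delta^2U^n/\tau^2$ are bounded in $H^s$.
So $w$ is $M$-regular with $M\le C$, and $\eta\le C\varepsilon$ by \eqref{eq:transfer}.
Theorem~\ref{thm:bdf} applies.

(b) On each step take the quadratic that starts at $u(t_{n-1})$ and whose derivative equals $\partial_tu$ at the two Radau nodes.
It differs from $u$ by $O(\tau^3)$ in $H^s$.
At $t_n$ it differs by $O(\tau^4)$, because the rule is exact to degree two.
Subtract a linear function that vanishes at $t_{n-1}$ and removes this end defect, and call the result $U$.
At the nodes, $U-u$, $\partial_t(U-u)$ and the extrapolation error are all $O(\tau^3)$ in $H^s$.
Hence $\|R^n(U)\|\le C\tau^3$. Apply \eqref{eq:transfer} and Theorem~\ref{thm:radau}.

(c) On each subinterval let $U$ interpolate $u$ at the left endpoint and the Radau nodes.
At the nodes, $\partial_t(U-u)$ is $O(\tau a_1)=O(\tau^p)$ in $H^s$ on the first subinterval, and $O(\tau^p)$ on the others.
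The extrapolation error is also $O(\tau^p)$.
The weights of $Q$ sum to one, so $\|R^n(U)\|\le C\tau^p$.
Again \eqref{eq:transfer} and Theorem~\ref{thm:radau} give the result.
\end{proof}

\end{document}
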